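\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RPF}{\mathrm{RPF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\unit}{\mathrm{unit}}

\begin{document}
\parindent=0in
\parskip=10pt

\title{The Price of Flattening Relative Probability Space\\
\large Matching Bounds on the Trade-off Between Dimension and Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The totally comparable relative probability functions on \(K\) outcomes form a space of dimension \(K-1\). Sklar embedded it using \(K^2\) coordinates and asked for a manageable embedding with about \(K\). We determine how complicated such an embedding must be. Let \(D(K,m)\) be the least degree of rational formulas that recover every relative probability from an embedding in \(\R^{K-1+m}\) without ever producing \(\frac00\). We prove that \(D(K,0)=2^{K-2}\), and that \(\log D(K,m)\) has order \(K\log(m+2)/(m+1)\) throughout the range \(0\le m\le K\). When \(m\) and \(K/m\) both grow, it is asymptotic to \((K/m)\log m\). In particular, every embedding in \(\R^K\) needs exponential degree, while \((1+\eta)K\) coordinates allow polynomial degree for any fixed \(\eta>0\). The lower bounds hold even for discontinuous encodings.
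\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Comparing impossible outcomes is not free!

An ordinary distribution on \(K\) outcomes can be stored in \(K-1\) numbers, and the odds between two outcomes are found by a division. That division gives \(\frac00\) when both outcomes have probability zero. A \textit{relative probability function}, or RPF, avoids the problem by treating the odds themselves as the data. Sklar~\cite{sklar} showed that the space \(\RPF(K)\) of totally comparable RPFs is compact by placing it inside \([0,1]^{K^2}\).

The space has only \(K-1\) dimensions, so this looks wasteful. Section~10.3 of~\cite{sklar} asks for something closer to the simplex in \(\R^K\), and proposes a hexagon for \(K=3\), with probabilities computed from the distances to its sides. Sklar suspected that this would grow unwieldy for larger \(K\), unless someone found a trick.

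We measure an embedding by the degree of the formulas that turn coordinates back into odds. We require that these formulas never give \(\frac00\), since that is the reason for using RPFs in the first place. By this measure, no trick exists in \(\R^K\). One does exist if we allow one percent more coordinates.

\subsection{Previous Work and Goals}

The shape of \(\RPF(K)\) has long been known, mostly in the equivalent language of conditional probability systems. McLennan~\cite{mclennan} proved that it is a ball. Mat\'u\v{s}~\cite{matus} gave an explicit homeomorphism onto the permutohedron, and Morton~\cite{morton} explained and extended it through toric geometry. This map is easy to evaluate, but to invert it one has to solve a system of equations.

Formulas in the opposite direction come from the toric patches of Krasauskas~\cite{krasauskas}. For the permutohedron they have degree \(2^{K-2}\). We therefore start with degree \(2^{K-2}\) in dimension \(K-1\), and degree 1 in the quadratic dimension of~\cite{sklar}. We know of no earlier trade-off between these extremes. The closest analogue is the theorem of Goemans~\cite{goemans} that extra variables reduce the \(2^K-2\) inequalities of the permutohedron to \(\Theta(K\log K)\).

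Write \(D(K,m)\) for the least degree that is possible with \(m\) coordinates beyond the necessary \(K-1\). We have three goals.

First, we prove the lower bound
\[D(K,m)\ge \tfrac12\,(k+1)^{(K-k-1)/(m+k)}\qquad(1\le k\le K-1),\]
along with the exact value \(D(K,0)=2^{K-2}\). The proof counts irreducible components with B\'ezout's inequality, as in the work of Heintz~\cite{heintz} on zero patterns. The case \(m=0\) is close to the theorem of Cox, Krasauskas and Musta\c{t}\u{a}~\cite{ckm}, by which a rational parametrization of a smooth toric variety has one polynomial factor for each facet. That theorem concerns formulas that satisfy the equations of the variety identically, which ours need not do once \(m>0\).

Second, we construct embeddings that give
\[D(K,m)\le 16K^4\,n^{\lceil K/m\rceil}(n+1)^{\lceil K/n\rceil}\qquad(1\le m\le K,\ n\ge1).\]
This is most of the work. We store an RPF as a strictly positive ordinary distribution together with \(m\) extra numbers. Three ingredients are borrowed. We picture an RPF as points on a chain of lines, following Losev and Manin~\cite{losev}. We push a manifold with corners into its own interior, a classical device whose semialgebraic form is treated by Carbone and Fernando~\cite{carbone}. We also use the eigenvector method for polynomial equations~\cite[Chapter~2]{clo}. What we add is a push that can be undone by solving \(K\) separate equations of small degree, and a way to store many of their solutions in one number that remains valid on the boundary.

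Finally, we show that the two bounds meet. For large \(K\) and all \(0\le m\le K\),
\[\log D(K,m)=\Theta\!\left(\frac{K\log(m+2)}{m+1}\right),\]
and the leading constant is 1 when \(m\) and \(K/m\) tend to infinity. All logarithms are natural.

\section{Preliminaries}

\subsection{Relative Probability Space}

Let \(\Omega=\{1,\dots,K\}\) with \(K\ge2\).

\begin{definition}
\(\RPF(K)\) is the set of functions \(P:\Omega\times\Omega\to[0,\infty]\) such that
\begin{enumerate}[(i)]
\item \(P(i,i)=1\),
\item \(P(j,i)=P(i,j)^{-1}\),
\item \(P(i,l)=P(i,j)P(j,l)\), unless one factor is \(0\) and the other is \(\infty\).
\end{enumerate}
\end{definition}

From now on, RPF always means a member of this set. We use two facts from~\cite[Sections 5 and 9]{sklar}. The set is closed in \([0,\infty]^{K^2}\), and so is a compact metrizable space. Also, the relation \(0<P(i,j)<\infty\) divides \(\Omega\) into \textit{possibility classes}, which are totally ordered so that \(P(i,j)=0\) exactly when the class of \(i\) is below the class of \(j\).

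An RPF with given ordered classes is specified by picking a representative of each class and choosing, freely in \((0,\infty)\), the odds of every other outcome against its representative. We call an RPF \textit{positive} if it has a single class. In that case \(P(i,j)=y_i/y_j\) for positive \textit{weights} \(y_i\), which are unique up to scale.

\begin{lemma}\label{lem:chart}
The RPFs with \(P(k,k+1)<\infty\) for all \(k<K\) form an open set, and the numbers \(u_k=P(k,k+1)\) map it homeomorphically onto \([0,\infty)^{K-1}\). Every RPF lies in such a \emph{chart} after the outcomes are relabeled. The positive RPFs are dense.
\end{lemma}

\begin{proof}
The defining conditions are open. On this set, axiom (iii) forces \(P(i,j)=u_i\cdots u_{j-1}\) for \(i<j\). This formula is continuous in \(u\). It defines a positive RPF when all \(u_k>0\), and so by closure it defines an RPF when all \(u_k\ge0\). To put a given RPF in the chart, list its classes from lowest to highest.
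\end{proof}

\subsection{Codes and Their Degree}

\begin{definition}
A \textit{code} of dimension \(d\) and degree \(D\) consists of a map \(E:\RPF(K)\to\R^d\) and real polynomials \(A_{ij}\) of total degree at most \(D\), one for each ordered pair \(i\ne j\), such that
\[P(i,j)=\frac{A_{ij}(E(P))}{A_{ji}(E(P))}\qquad\text{for every }P\in\RPF(K).\]
The numerator and denominator must not both vanish, and \(a/0\) means \(\infty\) for \(a\neq0\).
\end{definition}

We call \(E(P)\) a \textit{code point}. Nothing is asked of the polynomials at other points. The map \(E\) is necessarily injective, so it is a topological embedding whenever it is continuous. Every code has \(D\ge1\).

\begin{definition}
\(D(K,m)\) is the least degree of a code of dimension \(K-1+m\) in which \(E\) is continuous. We call \(m\) the number of \textit{spare coordinates}.
\end{definition}

Spare coordinates can be left at zero, so \(D(K,m)\) does not increase with \(m\).

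\section{Examples}

\subsection{The Pairwise Code}

Sklar's embedding stores the numbers \(p_{ij}=P(i,j)/(1+P(i,j))\in[0,1]\). It is enough to keep those with \(i<j\). Taking \(A_{ij}=p_{ij}\) and \(A_{ji}=1-p_{ij}\) gives a continuous code of degree 1 and dimension \(\binom K2\). At this degree, not one coordinate can be saved.

\begin{proposition}\label{prop:linear}
Every code of degree 1 has dimension at least \(\binom K2\).
\end{proposition}

\begin{proof}
Each ordering of \(\Omega\) gives an RPF whose classes are singletons. Reverse an ordering by \(\binom K2\) adjacent swaps, so that each pair is swapped once, and let \(P_0,P_1,\dots\) be the RPFs along the way. If step \(t\) moves \(i\) above \(j\), then the affine function \(A_{ij}\) vanishes at \(E(P_0),\dots,E(P_{t-1})\) but not at \(E(P_t)\). These \(\binom K2+1\) code points are therefore affinely independent.
\end{proof}

\subsection{The Hexagon and the Permutohedron}

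For each nonempty proper subset \(S\) of \(\Omega\), let \(\ell_S(y)=\sum_{i\in S}y_i-\binom{|S|}2\). The \textit{permutohedron} is the \((K-1)\)-dimensional polytope
\[\Pi=\Big\{y\in\R^K:\ \sum_i y_i=\tbinom K2,\ \ \ell_S(y)\ge0\text{ for all }S\Big\}.\]
Its faces are well known~\cite[Section~2]{postnikov}. At each point the sets with \(\ell_S=0\) form a chain, and every chain \(\mathcal S\) arises in this way on one relatively open face. The chain cuts \(\Omega\) into ordered parts. The directions along the face are spanned by the vectors \(\mathbf e_i-\mathbf e_j\) with \(i\) and \(j\) in the same part.

The next code is the toric patch~\cite{krasauskas} of \(\Pi\). We include the standard convexity proof for completeness.

\begin{proposition}\label{prop:patch}
\(D(K,0)\le2^{K-2}\).
\end{proposition}

\begin{proof}
Let \(A_{ij}=\prod_{S\ni i,\ S\not\ni j}\ell_S\), which has degree \(2^{K-2}\). Because the vanishing sets form a chain, \(A_{ij}\) and \(A_{ji}\) never vanish together on \(\Pi\). Thus \(\Psi(y)=(A_{ij}(y)/A_{ji}(y))_{i,j}\), with ones on the diagonal, is continuous. In the interior it is the RPF with weights \(\prod_{S\ni i}\ell_S(y)\), so by closure it maps all of \(\Pi\) into \(\RPF(K)\).

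On the open face of a chain \(\mathcal S\), the ordered classes of \(\Psi(y)\) are the parts of \(\mathcal S\). For \(i\) and \(j\) in one part, \(\log\Psi(y)(i,j)\) is the derivative along \(\mathbf e_i-\mathbf e_j\) of
\[f=\sum_{S\notin\mathcal S}(\ell_S\log\ell_S-\ell_S).\]
Given any \(P\) with these ordered classes, choose a linear function \(\mu\) with \(\mu(\mathbf e_i-\mathbf e_j)=\log P(i,j)\) within each part. A point of the open face maps to \(P\) exactly when it is a critical point of \(f-\mu\) on that face. This function is continuous and strictly convex on the closed face. Its derivative from any relative boundary point toward the open face is \(-\infty\), so it has exactly one critical point.

Hence \(\Psi\) is a continuous bijection between compact metrizable spaces. Take \(E=\Psi^{-1}\), and eliminate \(y_K\) using the sum of the coordinates.
\end{proof}

\begin{example}
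For \(K=3\), the polytope is the hexagon \(0\le y_i\le2\), \(y_1+y_2+y_3=3\), and
\[P(i,j)=\frac{y_i(2-y_j)}{y_j(2-y_i)}.\]
In the interior, the weight \(y_i/(2-y_i)\) is the ratio of the distances to two parallel sides. This is a precise form of the picture in~\cite{sklar}.
\end{example}

\section{A Lower Bound from Possibility Classes}

There are many ways to sort \(K\) outcomes into a few possibility classes, and each leaves almost \(K\) free parameters. We show that a code needs a separate irreducible variety for each of them. Equations of low degree cannot supply many varieties of such large dimension.

We use B\'ezout's inequality in the following form~\cite{heintz}. Suppose that an irreducible variety \(Z\subseteq\C^d\) is not contained in the zero set of a polynomial of degree at most \(\Delta\). Then each component of their intersection has dimension \(\dim Z-1\), and the degrees of the components sum to at most \(\Delta\deg Z\). It has a standard consequence.

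\begin{lemma}\label{lem:bezout}
Let \(V\subseteq\C^d\) be the common zero set of any number of polynomials of degree at most \(\Delta\), where \(\Delta\ge1\). For \(0\le c\le d\), at most \(\Delta^c\) irreducible components of \(V\) have dimension at least \(d-c\).
\end{lemma}

\begin{proof}
Keep a list of irreducible varieties that cover \(V\), starting with \(\C^d\) alone. In each round, take every member that is not contained in \(V\), cut it with a defining polynomial that does not vanish identically on it, and replace it by the resulting components. After \(c\) rounds the degrees sum to at most \(\Delta^c\), and each member either lies in \(V\) or has dimension \(d-c\). A component of \(V\) of dimension at least \(d-c\) lies in some member, and in either case must equal it.
\end{proof}

\begin{theorem}\label{thm:lower}
Every code of dimension \(K-1+m\) and degree \(D\), continuous or not, satisfies
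\[(2D)^{m+k}\ge(k+1)^{K-k-1}\qquad\text{for }1\le k\le K-1.\]
If \(m=0\), then \(D\ge2^{K-2}\).
\end{theorem}

\begin{proof}
Consider the \((k+1)^{K-k-1}\) functions \(f:\Omega\to\{1,\dots,k+1\}\) with \(f(c)=c\) for \(c\le k+1\). Let \(X_f\) be the set of RPFs whose classes, from lowest to highest, are \(f^{-1}(1),\dots,f^{-1}(k+1)\). At a point of \(E(X_f)\), we have \(A_{ij}=0\) exactly when \(f(i)<f(j)\). In particular, for \(1\le c\le k\) and \(i>k+1\),
\begin{equation}\label{eq:either}
A_{c,i}=0\iff f(i)>c,\qquad\qquad A_{i,c+1}=0\iff f(i)\le c.
\end{equation}
Let \(V\subseteq\C^{K-1+m}\) be the common zero set of \(A_{12}\) and of all the products \(A_{c,i}A_{i,c+1}\). These have degree at most \(2D\), and \(V\) contains every \(E(X_f)\).

An irreducible component \(Z\) of \(V\) meets \(E(X_f)\) for at most one \(f\). Indeed, for each pair \((c,i)\), one factor of the product vanishes on all of \(Z\). By~\eqref{eq:either} this decides whether \(f(i)>c\), and these decisions determine \(f\).

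Next fix \(f\), and consider the rational map
\[\big(A_{i,f(i)}/A_{f(i),i}\big)_{i>k+1}.\]
It is defined at every point of \(E(X_f)\), and it sends that set onto \((0,\infty)^{K-k-1}\), which is Zariski dense in \(\C^{K-k-1}\). A rational map cannot increase dimension. So one of the finitely many components that meet \(E(X_f)\) has dimension at least \(K-k-1\).

We have found \((k+1)^{K-k-1}\) distinct components of codimension at most \(m+k\). Lemma~\ref{lem:bezout} gives the first claim.

When \(m=0\) and \(k=1\), we have found \(2^{K-2}\) components of codimension at most 1 inside the zero set of \(A_{12}\). This polynomial is not identically zero, so each component is cut out by a different irreducible factor of it. Therefore \(D\ge2^{K-2}\).
\end{proof}

\section{From Relative to Absolute Probability}

We now turn to the construction. In this section we move every RPF a short distance so that it becomes positive, which lets us store it as an ordinary distribution. In the next section we use the spare coordinates to undo the move with rational formulas.

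\subsection{Marks and Cuts}

Fix an integer \(n\ge1\), and divide \(\Omega\) into \(\lceil K/n\rceil\) nonempty \textit{groups} of size at most \(n\). Each group gets a ruler against which its members are measured.

\begin{definition}
A group \(\Gamma\) of size \(g\) has \(g\) \textit{marks} \((\Gamma,1)\prec\dots\prec(\Gamma,g)\). Marks of different groups are unrelated by \(\prec\). Write \(\cM_i\) for the set of marks of the group that contains \(i\). Given positive weights \(y\), the \textit{value} of a mark is
\[z_{(\Gamma,t)}=\frac{e_{g-t+1}(y_\Gamma)}{e_{g-t}(y_\Gamma)},\]
where \(e_r(y_\Gamma)\) is the elementary symmetric polynomial of degree \(r\) in the weights of the group.
\end{definition}

The value of \((\Gamma,t)\) is a smooth substitute for the \(t\)-th smallest weight in \(\Gamma\). Newton's inequalities imply \(e_{r-1}e_{r+1}\le\frac r{r+1}e_r^2\) for \(1\le r<g\), and so
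\begin{equation}\label{eq:newton}
z_\alpha/z_\beta\le1-1/n\qquad\text{whenever }\alpha\prec\beta.
\end{equation}

\begin{definition}
A \textit{cut} is a nonempty proper subset \(L\) of the \(K\) marks such that \(\beta\in L\) and \(\alpha\prec\beta\) imply \(\alpha\in L\).
\end{definition}

A cut is determined by how many marks it takes from each group. There are therefore at most \(N-2\) cuts, where
\[N=(n+1)^{\lceil K/n\rceil}.\]
For a small parameter \(\epsilon\), define
\[G_L=\Big(\sum_{\alpha\in L}z_\alpha\Big)\Big(\sum_{\beta\notin L}\frac1{z_\beta}\Big),\qquad F_L=1-\frac\epsilon{G_L},\qquad w_\alpha=z_\alpha\prod_{L\ni\alpha}F_L.\]
The number \(G_L\) is small when the marks in \(L\) lie far below all the others. Passing from \(z\) to \(w\) stretches that gap, and makes it infinite when \(G_L=\epsilon\). To compare two stretched marks we cancel their common factors, setting
\[W_{\alpha\beta}=z_\alpha\prod_{L\ni\alpha,\ L\not\ni\beta}F_L,\qquad\text{and}\qquad\gamma_{\alpha\beta}=\frac{W_{\alpha\beta}}{z_\beta}\quad\text{for }\alpha\prec\beta.\]

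Call \(y\) \textit{admissible} if every \(F_L>0\). Then \(w_\alpha/w_\beta=W_{\alpha\beta}/W_{\beta\alpha}\). For \(\alpha\prec\beta\) this ratio is \(\gamma_{\alpha\beta}\), because no cut contains \(\beta\) without \(\alpha\).

\begin{definition}
The \textit{reading} of outcome \(i\) is \(s_i=\sum_{\alpha\in\cM_i}y_i/(y_i+z_\alpha)\). For admissible \(y\), let \(x_i\) be the unique positive solution of
\begin{equation}\label{eq:reading}
\sum_{\alpha\in\cM_i}\frac{x}{x+w_\alpha}=s_i,
\end{equation}
and let \(\Phi_\epsilon(y)\) be the RPF with weights \(x_1,\dots,x_K\).
\end{definition}

The solution exists and is unique because the left side increases from \(0\) to \(|\cM_i|\). In words, \(\Phi_\epsilon\) stretches the rulers while each outcome keeps its reading. Rescaling \(y\) does not change \(F_L\), \(\gamma_{\alpha\beta}\), \(s_i\) or \(\Phi_\epsilon(y)\), so we may also regard them as functions of a positive RPF.

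\begin{example}
If \(n=1\), then \(x_i=w_i\) and there is nothing to solve, but there are \(2^K-2\) cuts. If \(n=K\), there are only \(K-1\) cuts, but equation~\eqref{eq:reading} has degree \(K\). We will choose \(n\) to balance these two costs.
\end{example}

\subsection{Moving Away from the Boundary}

The distribution that we store for \(P\) is \(\Phi_\epsilon^{-1}(P)\). The next lemma shows that this makes sense on all of \(\RPF(K)\).

\begin{lemma}\label{lem:push}
For every sufficiently small \(\epsilon>0\), there are continuous functions \(y_i>0\) with \(\sum_iy_i=1\), and \(q_{i\alpha}\in[0,1]\) for \(\alpha\in\cM_i\), on \(\RPF(K)\) such that the following hold at every \(P\). All other quantities are computed from \(y=y(P)\).
\begin{enumerate}[(a)]
\item Every \(F_L\ge0\), and the cuts with \(F_L=0\) form a chain.
\item \(\gamma_{\alpha\beta}<1\) whenever \(\alpha\prec\beta\).
\item Each outcome \(i\) has a mark \(\alpha\in\cM_i\) with \(0<q_{i\alpha}<1\).
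\item If \(P\) is positive, then \(y\) is admissible, \(\Phi_\epsilon(y)=P\), and \(q_{i\alpha}=x_i/(x_i+w_\alpha)\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first work near one RPF \(P_0\). Relabel the outcomes so that it lies in the chart of lemma~\ref{lem:chart}, with coordinates \(u^0\ge0\). For this local argument, name the mark \((\Gamma,t)\) after the member of \(\Gamma\) with the \(t\)-th smallest label. The marks are then \(1,\dots,K\), we have \(i\in\cM_i\), and each \(L_k=\{1,\dots,k\}\) with \(k<K\) is a cut.

A \textit{unit} will mean a function of \((u,\epsilon)\) that is real analytic and positive on a full neighborhood of \((u^0,0)\) in \(\R^{K-1}\times\R\). For \(u>0\) we use the weights \(y_i=u_i\cdots u_{K-1}\), with \(y_K=1\), and normalize them only at the end. We derive formulas for \(u>0\), and use them to extend functions to such a neighborhood.

\textit{Step 1: the marks.} Every term of \(e_r(y_\Gamma)\) is a monomial in \(u\), divisible by the term that uses the \(r\) largest labels. After that term is factored out, what remains has nonnegative coefficients and constant term 1. It is a unit, and hence
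\[z_i=y_i\cdot\unit.\]
Let \(a\) be the largest mark in a cut \(L\), and let \(c\) be the smallest mark outside it. The two sums in \(G_L\) are \(y_a\cdot\unit\) and \(y_c^{-1}\cdot\unit\), so \(1/G_L=(y_c/y_a)\cdot\unit\). If \(L\) is not one of the \(L_k\), then \(c<a\). In that case \(y_c/y_a\) is a polynomial in \(u\), and \(F_L\) is a unit. If \(L=L_k\), then \(y_c/y_a=1/u_k\), and there is a unit \(\theta_k\) with
\begin{equation}\label{eq:v}
F_{L_k}=\frac{v_k}{u_k},\qquad\text{where }v_k=u_k-\epsilon\theta_k.
\end{equation}
The denominators \(u_k\) cancel against \(y_i\), leaving \(w_i=v_i\cdots v_{K-1}\cdot\unit\). So for \(\alpha\le\beta\) the ratio \(w_\alpha/w_\beta\) extends to the analytic function
\[\rho_{\alpha\beta}=v_\alpha\cdots v_{\beta-1}\cdot\unit.\]
For \(\alpha\prec\beta\) this function is \(\gamma_{\alpha\beta}\). It equals \(z_\alpha/z_\beta\) when \(\epsilon=0\), so by~\eqref{eq:newton} and continuity it is less than 1 near \((u^0,0)\).

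\textit{Step 2: the readings.} Substitute \(x=\xi w_i\) into~\eqref{eq:reading}. The term for the mark \(\alpha\) becomes
\[Q_{i\alpha}(\xi)=\frac{\xi}{\xi+\rho_{\alpha i}}\quad(\alpha\le i),\qquad\qquad Q_{i\alpha}(\xi)=\frac{\xi\rho_{i\alpha}}{\xi\rho_{i\alpha}+1}\quad(\alpha>i).\]
The reading \(s_i\) is the sum of these terms at \(\epsilon=0\) and \(\xi=y_i/z_i\). Since \(y_i/z_i\) is a unit, \(s_i\) is analytic in \(u\) near \(u^0\). At \((u^0,0)\), every term has a nonnegative derivative in \(\xi\), and the term \(Q_{ii}=\xi/(\xi+1)\) has a positive one. The implicit function theorem gives a unit \(\xi_i\) with \(\sum_{\alpha\in\cM_i}Q_{i\alpha}(\xi_i)=s_i\), which equals \(y_i/z_i\) when \(\epsilon=0\). Put
\[\varphi_k(u,\epsilon)=\rho_{k,k+1}\,\xi_k/\xi_{k+1}=v_k\cdot\unit.\]
Then \(\varphi(u,0)=u\). Whenever \(y\) is admissible we have \(x_i=\xi_iw_i\), and \(\varphi(u,\epsilon)\) lists the chart coordinates of \(\Phi_\epsilon(y)\).

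\textit{Step 3: the local inverse.} By the inverse function theorem, \((u,\epsilon)\mapsto(\varphi(u,\epsilon),\epsilon)\) is a diffeomorphism from an open neighborhood \(O\) of \((u^0,0)\) onto another. Take \(O\) so small that all of our units are positive on it and all \(\gamma_{\alpha\beta}<1\). There is a compact neighborhood \(U\) of \(P_0\) in \(\RPF(K)\) with the following property. For all \(P\in U\) and all small \(\epsilon\ge0\), exactly one \(u\) with \((u,\epsilon)\in O\) has \(\varphi(u,\epsilon)\) equal to the coordinates of \(P\). This \(u\) is continuous in \((P,\epsilon)\).

The coordinates of \(P\) are nonnegative, so every \(v_k\ge0\). For \(\epsilon>0\) it follows that \(u_k=v_k+\epsilon\theta_k>0\). Thus \(u\) describes a positive RPF \(Y_U(P,\epsilon)\), which tends to \(P\) uniformly on \(U\) as \(\epsilon\to0\). Let \(y\) be its normalized weights, and let \(q_{i\alpha}=Q_{i\alpha}(\xi_i)\). These lie in \([0,1]\) because every \(\rho_{\alpha\beta}\ge0\).

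Property (a) follows from~\eqref{eq:v}, since only the cuts \(L_k\) can have \(F_L=0\). Property (b) holds throughout \(O\), and (c) holds with \(\alpha=i\). If \(P\) is positive then every \(v_k>0\), which gives (d).

\textit{Step 4: gluing.} Fix a metric on \(\RPF(K)\), and cover the space by the interiors of finitely many sets \(U\). By compactness there is a \(\delta>0\) such that, for each \(U\), every RPF within \(\delta\) of \(U\) lies in its chart and has \((u,\epsilon)\in O\) for \(0\le\epsilon<\delta\). By the injectivity in step 3, a positive \(P\) then has at most one admissible preimage under \(\Phi_\epsilon\) within distance \(\delta\) of itself.

For small \(\epsilon\), every \(Y_U(P,\epsilon)\) is within \(\delta\) of \(P\). So the local definitions of \(y\) agree at positive RPFs. By (d), so do the local definitions of \(q_{i\alpha}\), once the marks are given back their original names. Positive RPFs are dense, so the definitions agree wherever the interiors overlap.
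\end{proof}

\section{Decoding with Spare Coordinates}

Fix \(\epsilon\) as in lemma~\ref{lem:push}. We now regard \(s_i\), \(W_{\alpha\beta}\), \(\gamma_{\alpha\beta}\) and the vectors \(q_i=(q_{i\alpha})_{\alpha\in\cM_i}\) as continuous functions on \(\RPF(K)\). By density, the entries of \(q_i\) always sum to \(s_i\), which is positive.

\subsection{Marks as Reference Outcomes}

To compare two outcomes, we compare each with a mark and then compare the two marks. A particular pair of marks may give \(\frac00\), so we add over all pairs.

\begin{lemma}\label{lem:decode}
For \(i\ne j\), let
\[B_{ij}=\sum_{\alpha\in\cM_i}\ \sum_{\beta\in\cM_j}q_{i\alpha}(1-q_{j\beta})W_{\alpha\beta}.\]
At every \(P\), the numbers \(B_{ij}\) and \(B_{ji}\) are not both zero, and \(P(i,j)=B_{ij}/B_{ji}\).
\end{lemma}

\begin{proof}
All terms are nonnegative. By lemma~\ref{lem:push}(c), choose \(\alpha\) and \(\beta\) with \(q_{i\alpha},q_{j\beta}\in(0,1)\). If \(W_{\alpha\beta}\) and \(W_{\beta\alpha}\) were both zero, then \(F_L\) would vanish for a cut containing \(\alpha\) but not \(\beta\), and for another containing \(\beta\) but not \(\alpha\). This contradicts (a). So \(B_{ij}+B_{ji}>0\), and the ratio is a continuous function into \([0,\infty]\).

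When \(P\) is positive, each pair of corresponding terms has ratio
\[\frac{q_{i\alpha}(1-q_{j\beta})W_{\alpha\beta}}{q_{j\beta}(1-q_{i\alpha})W_{\beta\alpha}}=\frac{x_i}{w_\alpha}\cdot\frac{w_\beta}{x_j}\cdot\frac{w_\alpha}{w_\beta}=P(i,j).\]
The sums have the same ratio, and density finishes the proof.
\end{proof}

\subsection{From Roots to Eigenvalues}

The \(W_{\alpha\beta}\) are already rational in \(y\), but \(q_i\) depends on a root of~\eqref{eq:reading}. We need a number that singles out the correct root, even in the limit when \(P\) is not positive. That number is
\[\tau_i=\sum_{\alpha\in\cM_i}q_{i\alpha}(1-q_{i\alpha}),\]
which is always positive by lemma~\ref{lem:push}(c).

\begin{lemma}\label{lem:eigen}
For each \(i\) there is a square matrix \(M_i\) of order \(|\cM_i|\), whose entries are polynomials of degree at most 2 in \(s_i\) and the numbers \(1/(1-\gamma_{\alpha\beta})\), such that at every \(P\):
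\begin{enumerate}[(i)]
\item \(M_iq_i=\tau_iq_i\),
\item the other \(|\cM_i|-1\) eigenvalues, counted with algebraic multiplicity, are real and at most 0.
\end{enumerate}
\end{lemma}

\begin{proof}
Define linear forms in a vector \(\omega\in\R^{\cM_i}\) by
\[\lambda_{\alpha\beta}(\omega)=\lambda_{\beta\alpha}(\omega)=\omega_\alpha+\frac{\omega_\beta-\omega_\alpha}{1-\gamma_{\alpha\beta}}\quad(\alpha\prec\beta),\qquad\lambda_{\alpha\alpha}(\omega)=s_i\omega_\alpha-\sum_{\beta\ne\alpha}\lambda_{\alpha\beta}(\omega).\]
Let \(T_\alpha\) be the matrix with \((T_\alpha\omega)_\beta=\lambda_{\alpha\beta}(\omega)\), and let \(M_i=\sum_{\alpha\in\cM_i}(T_\alpha-T_\alpha^2)\). By lemma~\ref{lem:push}(b), this matrix is continuous in \(P\). Eigenvalues vary continuously, so it is enough to prove (i) and (ii) for positive \(P\).

In that case the \(w_\alpha\) with \(\alpha\in\cM_i\) are positive, and they are distinct by (b). Let \(x\) be any real solution of~\eqref{eq:reading}, and put \(\omega_\alpha=x/(x+w_\alpha)\). For \(\alpha\prec\beta\),
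\[\lambda_{\alpha\beta}(\omega)=\frac{w_\beta\omega_\beta-w_\alpha\omega_\alpha}{w_\beta-w_\alpha}=\frac{x^2}{(x+w_\alpha)(x+w_\beta)}=\omega_\alpha\omega_\beta.\]
Since the entries of \(\omega\) sum to \(s_i\), we also have \(\lambda_{\alpha\alpha}(\omega)=\omega_\alpha^2\). Thus \(T_\alpha\omega=\omega_\alpha\omega\), and \(\omega\) is an eigenvector of \(M_i\) with eigenvalue
\[\sum_\alpha\omega_\alpha(1-\omega_\alpha)=x\sum_\alpha\frac{w_\alpha}{(x+w_\alpha)^2}.\]
This has the sign of \(x\). The positive solution \(x_i\) gives (i).

Between any two consecutive poles \(-w_\alpha\), the left side of~\eqref{eq:reading} increases from \(-\infty\) to \(\infty\). This gives \(|\cM_i|-1\) negative solutions. The eigenvectors of all \(|\cM_i|\) solutions are independent, because they are nonzero multiples of the rows of the nonsingular Cauchy matrix \((1/(x+w_\alpha))_{x,\alpha}\). They account for every eigenvalue, which proves (ii).
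\end{proof}

\subsection{One Number for Many Outcomes}

Storing every \(\tau_i\) would take \(K\) spare coordinates. But each is the largest eigenvalue of a known matrix, so no other choice of eigenvalues has the same sum. It is enough to store sums.

\begin{theorem}\label{thm:upper}
For all integers \(1\le m\le K\) and \(n\ge1\),
\[D(K,m)\le16K^4\,n^{\lceil K/m\rceil}\,(n+1)^{\lceil K/n\rceil}.\]
\end{theorem}

\begin{proof}
Divide \(\Omega\) into \(m\) nonempty \textit{blocks} \(J_1,\dots,J_m\) of size at most \(b=\lceil K/m\rceil\). They need not be related to the groups. For a block \(J\) let \(h_J=\sum_{i\in J}\tau_i\), and define the continuous map
\[E(P)=(y_1,\dots,y_{K-1},h_{J_1},\dots,h_{J_m}).\]

\textit{Recovering a block.} On the space \(\bigotimes_{i\in J}\R^{\cM_i}\), which has dimension at most \(n^b\), consider
\[H_J=\sum_{i\in J}I\otimes\dots\otimes M_i\otimes\dots\otimes I.\]
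Its eigenvalues, with multiplicity, are the sums of one eigenvalue from each \(M_i\). By lemma~\ref{lem:eigen} and \(\tau_i>0\), the largest is \(h_J\), it is algebraically simple, and its eigenvector is \(q_J=\bigotimes_{i\in J}q_i\).

So \(h_JI-H_J\) has corank 1, and its adjugate has the form \(C_J=q_Jc^{\mathsf T}\) for a nonzero real vector \(c\). With \(\mathbf 1\) the vector of ones,
\[a_J=C_JC_J^{\mathsf T}\mathbf 1=\|c\|^2\Big(\prod_{i\in J}s_i\Big)q_J\]
is a positive multiple of \(q_J\). For \(i\in J\), let \(\sigma_i>0\) be the sum of all entries of \(a_J\), and let \(\sigma_{i\alpha}\) be the sum of those whose \(i\)-th index is \(\alpha\). Then at every \(P\),
\begin{equation}\label{eq:marginal}
q_{i\alpha}=s_i\,\sigma_{i\alpha}/\sigma_i.
\end{equation}

\textit{Counting degrees.} Say that a family of functions on \(\RPF(K)\) has \textit{cost} at most \(\Delta\) if its members are quotients of polynomials of degree at most \(\Delta\) in \(E(P)\), with a common denominator that vanishes at no code point. Costs add when we unite two families. They also add when we take a sum, a product, or an everywhere defined quotient of two functions. Any family of polynomials of degree at most \(r\) in a family of cost \(\Delta\) has cost at most \(r\Delta\).

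Each \(y_i\) is a polynomial of degree 1 in \(E(P)\). So \(z_\alpha\) and \(y_i/(y_i+z_\alpha)\) each cost at most \(K\), and \(s_i\), \(G_L\) and \(F_L\) each cost at most \(K^2\). There are at most \(N-2\) cuts, so \(W_{\alpha\beta}\), \(\gamma_{\alpha\beta}\) and \(1/(1-\gamma_{\alpha\beta})\) each cost at most \(NK^2\). All of these divisions are allowed, because \(y\) is positive and \(\gamma_{\alpha\beta}<1\). The family \(\mathcal F\) of all \(W_{\alpha\beta}\), \(1/(1-\gamma_{\alpha\beta})\), \(s_i\) and \(h_J\) therefore has cost at most
\[\Big(K^2+\tbinom K2+K\Big)NK^2+1\le2NK^4.\]

As polynomials in \(\mathcal F\), the entries of \(h_JI-H_J\) have degree at most 2, those of \(C_J\) at most \(2n^b-2\), and those of \(a_J\) at most \(4n^b-4\). By~\eqref{eq:marginal}, the two functions \(\sigma_i\sigma_jB_{ij}\) and \(\sigma_i\sigma_jB_{ji}\) are polynomials in \(\mathcal F\) of degree at most \(8n^b\). As a pair they cost at most \(16n^bNK^4\). Let \(A_{ij}\) and \(A_{ji}\) be their numerators over the common denominator. Lemma~\ref{lem:decode} shows that this is a code.
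\end{proof}

\section{The Trade-off Between Dimension and Degree}

\subsection{Matching the Bounds}

It remains to choose \(k\) in theorem~\ref{thm:lower} and \(n\) in theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
\(D(K,0)=2^{K-2}\), and for \(3\le m\le K\),
\begin{equation}\label{eq:main}
\frac Km\big(\log m-\log\log m-5\big)\ \le\ \log D(K,m)\ \le\ \frac Km\big(\log m+\log\log m+4\big)+13\log K.
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item For large \(K\), \(\log D(K,m)=\Theta\big(K\log(m+2)/(m+1)\big)\), uniformly in \(0\le m\le K\).
\item If \(m\to\infty\) and \(K/m\to\infty\), then \(\log D(K,m)=(1+o(1))(K/m)\log m\).
\item For a sequence \(m=m(K)\), the degree \(D(K,m)\) is bounded by a polynomial in \(K\) if and only if \(\liminf m/K>0\).
\end{enumerate}
All of these statements remain true if discontinuous codes are allowed.
\end{theorem}

\begin{proof}
The value at \(m=0\) follows from proposition~\ref{prop:patch} and theorem~\ref{thm:lower}.

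For the left side of~\eqref{eq:main}, take \(k+1=r=\lceil m/\log m\rceil\). Then \(3\le r\le m\le K\) and \(r/m\le2/\log m\). Theorem~\ref{thm:lower} gives
\[\log(2D(K,m))\ge\frac{K-r}{m+r}\log r\ge\frac Km\Big(1-\frac{2r}m\Big)\log r\ge\frac Km\big(\log m-\log\log m-4\big),\]
and \(\log2\le K/m\).

For the right side, take \(n=\lceil m\log m\rceil\) and \(\Lambda=\log(2m\log m)\). Then \(\log(n+1)\le\Lambda\le3\log m\). Theorem~\ref{thm:upper} gives
\[\log D(K,m)\le\Big(\frac Km+\frac K{m\log m}+2\Big)\Lambda+\log(16K^4)\le\frac Km(\Lambda+3)+13\log K.\]

To control the last term, write \(\log K=\log m+\log(K/m)\). This shows that
\begin{equation}\label{eq:logK}
\frac mK\ \le\ \frac{\log K}{(K/m)\log m}\ \le\ \frac{1+\log(K/m)}{K/m}\ \le\ 1.
\end{equation}
Now~\eqref{eq:main} gives (ii), and it gives (i) when \(m\) exceeds a suitable absolute constant. For smaller \(m\), the choice \(k=1\) gives
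\[\tfrac12\,2^{(K-2)/(m+1)}\le D(K,m)\le D(K,0)=2^{K-2},\]
which completes (i). By (i) and~\eqref{eq:logK}, the ratio \(\log D(K,m)/\log K\) is bounded for \(m\le K\) exactly when \(K/(m+1)\) is. Together with monotonicity in \(m\), this proves (iii).

The lower bounds never used continuity, so the last sentence follows as well.
\end{proof}

\subsection{Digital Representation}

The dimension proposed in~\cite{sklar} is \(K\), which is the case \(m=1\). For \(K\ge3\), taking \(k=2\) gives
\[D(K,1)\ge\tfrac16\,3^{K/3}.\]
With 100 outcomes this exceeds \(10^{15}\).

The bound also applies to the length of formulas. Suppose that each \(p_{ij}\) is computed from the coordinates by an expression in real constants and \(+,-,\times,\div\) that never divides by zero at a code point. If the coordinates occur at most \(t\) times in it, then it equals \(A/B\) for polynomials of degree at most \(t\), with \(B\) nonzero at every code point. Taking \(A_{ij}=A\) and \(A_{ji}=B-A\) for \(i<j\) gives a code of degree \(t\). So for every way of placing \(\RPF(K)\) in \(\R^K\), some such expression must be exponentially long.

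On the other hand, taking \(n=K\) in theorem~\ref{thm:upper} shows that \(m=\lceil K/b\rceil\) spare coordinates bring the degree down to \(O(K^{b+5})\) for any fixed positive integer \(b\). By~\eqref{eq:main}, they cannot bring it below \(K^{b-o(1)}\).

These are statements about rational formulas. They do not rule out fast programs that branch, iterate or reuse intermediate results, such as the class lookup in~\cite[Section~8.3]{sklar}. We have also not estimated how small \(\epsilon\) must be, and we make no claim about numerical precision.

\section{Future Work}

\subsection{A Single Spare Coordinate}

Our bounds place the exponential growth rate of \(D(K,1)\) between \(3^{1/3}\) and \(2\). We do not know whether one spare coordinate already lowers it below 2. A related question is whether either of the \(\log\log m\) terms in~\eqref{eq:main} is necessary.

\subsection{Codes of Bounded Degree}

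Proposition~\ref{prop:linear} shows that degree 1 needs exactly \(\binom K2\) coordinates. For any fixed degree, theorem~\ref{thm:lower} with \(k=\lfloor K/2\rfloor\) shows that the dimension is at least a constant times \(K\log K\). We have not determined the correct order even for degree 2.

\section{Conclusion}

Relative probability space fits into the same \(K-1\) dimensions as the simplex, but any rational formulas that read it from there have exponential degree. Spare coordinates lower that degree at a definite rate, with \(m\) of them bringing its logarithm to about \((K/m)\log m\). Sklar's quadratic number of coordinates can thus be cut to \((1+\eta)K\) while the degree stays polynomial, and it cannot be cut to \((1+o(1))K\).

\end{document}
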